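\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\def\P{{\mathbb P}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\capa}{\mathrm{Cap}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\En}{\mathcal{E}}

\begin{document}
\title{Non-interactive correlation distillation on trees and general graphs: capacity, majority, and phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $k$ players sits at a vertex of a network of binary symmetric channels, receives a string of bits, and outputs one unbiased bit. On a graph with cycles, we take the strings to be independent samples of the ferromagnetic Ising model. How likely can agreement be made when the strings may be arbitrarily long? On every such network, we show that the optimal exponent is a capacity up to a logarithmic factor. On trees and on graphs of bounded degree, with noise bounded away from zero, we determine it up to a constant factor, and majority attains this order. For the leaves of the $b$-ary tree with edge correlation $\rho$, agreement is exponentially unlikely in $k$ exactly when $b\rho^2<1$, and we find the asymptotic exponent whenever $b\rho^2\geq1$. For a box in $\Z^d$ below the critical temperature, the optimal probability is $k^{-(1/m_*^2-1)+o(1)}$, where $m_*$ is the spontaneous magnetization. Dictators, which are optimal on paths, succeed with exponentially small probability in both examples.
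\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a finite graph whose edge $e$ is a binary symmetric channel with cross-over probability $\epsilon_e\in(0,1/2]$ and correlation $\rho_e=1-2\epsilon_e$. One use of the network gives each vertex a bit $\sigma_v\in\{-1,1\}$, with
\begin{equation}\label{eq:model}
\P(\sigma)\propto\prod_{e=uv\in E}(1+\rho_e\sigma_u\sigma_v).
\end{equation}
On a tree, this is the law obtained by broadcasting a uniform bit. On a general graph, it arises by conditioning the independent edge flips to be consistent around every cycle, and it is the ferromagnetic Ising model. The network is used $n$ times independently. Each player $v$ in a set $S\subseteq V$ of size $k$ applies a balanced function $f_v:\{-1,1\}^n\to\{0,1\}$ to the string $Y^v$ seen at $v$. We study the exponents
$$
R_n=-\log\max_{(f_v)}\E\prod_{v\in S}f_v(Y^v),\qquad R=\inf_{n\geq1}R_n .
$$
In non-interactive correlation distillation (NICD), the players want all outputs to be equal. The best probability of this lies between $e^{-R_n}$ and $2e^{-R_n}$, so our estimates apply to NICD as well. We write $R_{\Maj}$ for the limiting exponent when every player uses the majority function $\Maj_n$ and $n\to\infty$ through odd values. Thus $R\leq R_{\Maj}$.

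\textbf{Paths and stars}. NICD on trees was introduced by Mossel, O'Donnell, Regev, Steif and Sudakov \cite{MORSS06}. They proved that dictators are optimal on paths. For the $k$ leaves of a star with edge correlation $\rho$, a case first studied in \cite{MO05}, they proved $R\sim R_{\Maj}\sim(\rho^{-2}-1)\log k$. Li and M\'edard \cite{LM} studied the star through the moments of the noise operator. They showed in particular that, for fixed $n$ and $k$, dictators are optimal once the noise is small enough. They also stated the path theorem for the objective above, and proposed extending the tree model to general graphs \cite[Sections 5.2 and 6]{LM}. They did not fix a model, and \eqref{eq:model} is our choice. Later work includes the proofs of the Courtade--Kumar conjecture \cite{KT26,CGJ26} and the determination of the critical order beyond which dictators can fail to maximize a moment \cite{HO26}; see \cite{YT22} for a survey of earlier results. These concern a single layer of noise. We know of no earlier determination of the order of $R$ on deep regular trees or on lattices.

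\textbf{Capacity}. We prove lower bounds on the exponent of every protocol. Let $\capa$ be the capacity of $S$ for the kernel $K(u,v)=\E\sigma_u\sigma_v$ (Definition \ref{defn:cap}). On every network,
$$
\tfrac12\capa\leq R\leq R_{\Maj}\leq\capa\,\big(1+\sqrt{\log(k/\capa)}\big)^2
$$
(Theorem \ref{thm:cap}). On trees and on graphs of bounded degree, with noise bounded away from zero, we close the logarithmic gap: both $R$ and $R_{\Maj}$ are comparable to an explicit function of $K$ (Theorem \ref{thm:energy}). For example, $R_{\Maj}\leq5\epsilon^{-3}R$ for every set of players on every tree with all $\epsilon_e\geq\epsilon$.

\textbf{Phase transitions}. The path theorem fails badly already for trees of maximum degree three. For the leaves of the $b$-ary tree, the order of $R$ changes at the Kesten--Stigum threshold $b\rho^2=1$ (Theorem \ref{thm:tree}). Above the threshold, we also find the order of $R_n$ for every $n$ (Theorem \ref{thm:finite}). For a box in $\Z^d$, the change occurs at the critical temperature (Theorem \ref{thm:lattice}). For instance, for an $L\times L$ box in $\Z^2$ with fixed noise $\epsilon$, the exponent $R$ has order
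$$
L^2,\qquad L^{1/4}\log L,\qquad \log L
$$
according as $\epsilon$ is larger than, equal to, or smaller than $1-1/\sqrt2$. In the last two cases we find the leading constant, and majority attains it. The exponent of dictators has order $L^2$ in all three.

The analysis of majority is a Gaussian orthant estimate. Asymptotics of the form ``capacity times a logarithm'' are familiar there from entropic repulsion \cite{BDZ95,FFM26}, and we use the shift argument of that subject. On trees, the same threshold \cite{KS66} and a related conductance govern reconstruction of the root \cite{EKPS00}. Our contribution is the converse for arbitrary Boolean functions, uniformly in $n$. It follows Marton's method of revealing coordinates one at a time \cite{Mar96}. The use of reverse hypercontractivity in NICD is due to \cite{MORSS06}, and Theorem \ref{thm:sharp}(b) adapts their argument for the star.

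Section \ref{sec:sources} fixes notation and collects standard inequalities. Section \ref{sec:main} proves the bounds for general networks. Section \ref{sec:models} applies them to regular trees and lattices, and Section \ref{sec:discussion} lists what remains open.

\section{Ferromagnetic sources and relative entropy}\label{sec:sources}

Logarithms are natural, $\mu$ is the uniform measure on $\{-1,1\}^n$, and $\Phi$ is the standard normal distribution function. Inequalities between vectors are coordinatewise.

A \emph{source} is the law $\nu$ of $(\sigma_v)_{v\in S}$ under \eqref{eq:model}, or a limit of such laws. We write $Y_1,\dots,Y_n$ for independent samples from $\nu$, and $\P$ for their joint law. Player $v$ sees $Y^v=(Y_1^v,\dots,Y_n^v)$, which has law $\mu$. Removing players gives another source and does not increase $R$.

Put $K(u,v)=\E\sigma_u\sigma_v$ and $K[t]=\sum_{u,v}K(u,v)t_ut_v$. Griffiths' inequality says that $\E\prod_{v\in A}\sigma_v\geq0$ for all $A\subseteq S$ (see \cite{FV17}). In particular, $K$ has nonnegative entries. Newman's inequality \cite{New75} says that $\E e^{\langle t,\sigma\rangle}\leq e^{K[t]/2}$ for $t\geq0$. Both pass to limits. Expanding the exponential, we obtain
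\begin{equation}\label{eq:newman}
\E e^{\langle t,\sigma\rangle}\leq\E e^{\langle|t|,\sigma\rangle}\leq e^{K[|t|]/2},\qquad t\in\R^S,
\end{equation}
where $|t|=(|t_v|)_{v\in S}$.

\begin{defn}\label{defn:cap}
The capacity and the energy of a source are
$$
\capa=\max_w\frac1{K[w]},\qquad
\En=\min_{\lambda\geq0}\Big\{\frac12K[\lambda]+\sum_{v\in S}e^{-(K\lambda)_v^2/2}\Big\},
$$
where $w$ ranges over probability vectors on $S$.
\end{defn}

Since $K[\lambda]\geq\sum_v\lambda_v^2$ for $\lambda\geq0$, the minimum exists and $1\leq\capa\leq k$. The first-order condition for an optimal $w_*$ gives $(Kw_*)_v\geq1/\capa$ for all $v$.

\begin{defn}
Let $0<m<1$. A source is $m$-bounded if the players can be numbered $1,\dots,k$ so that $M_v(\sigma)=\E[\sigma_v\mid\sigma_1,\dots,\sigma_{v-1}]$ satisfies $|M_v|\leq m$ for all $v$.
\end{defn}

Any set of players on a tree with all $\rho_e\leq\rho$ is $\rho$-bounded: number the players by distance from a root, and condition on the parent of $v$ as well. Any set of players on a graph with degrees at most $\Delta$ and all $\rho_e\leq\tanh\beta$ is $\tanh(\Delta\beta)$-bounded: condition on all other vertices. On an $m$-bounded source, dictators succeed with probability at most $((1+m)/2)^k$.

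We write $D(\cdot\|\cdot)$ for relative entropy. We use its convexity, its chain rule, and the variational inequality
\begin{equation}\label{eq:dv}
\E_qF\leq D(q\|q')+\log\E_{q'}e^F.
\end{equation}
The relative entropy between signs with means $x$ and $y$ is $\kl(x\|y)=\int_y^x\frac{x-s}{1-s^2}\,ds$. Hence
\begin{equation}\label{eq:kl}
\kl(x\|y)\geq\frac{(x-y)^2}2,\qquad
\kl(x\|y)\leq\frac{(x-y)^2}{2(1-u^2)}\quad\text{if }|x|,|y|\leq u<1.
\end{equation}
Also $\kl(x\|0)\leq x^2\log2$, because $\kl(x\|0)/x^2$ is a power series in $x^2$ with nonnegative coefficients.

Let $U_\theta$ be the noise operator with correlation $\theta$, that is, $T_\epsilon$ of \cite{LM} with $\theta=1-2\epsilon$. Borell's reverse hypercontractive inequality (\cite{Bor82}; see \cite[Theorem 3.2]{MORSS06}) gives, for $\mu(A)=1/2$ and $s\geq0$,
\begin{equation}\label{eq:borell}
\|U_\theta1_A\|_{-s}\geq2^{-1/p}\qquad\text{whenever }p=1-(1+s)\theta^2>0.
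\end{equation}
Here $\|\cdot\|_0$ is the geometric mean under $\mu$.

Finally, let $X$ be a centered Gaussian vector with covariance $K$. The central limit theorem gives $R_{\Maj}=-\log\P(X\geq0)$. Slepian's inequality \cite{Sle62} says that decreasing the off-diagonal covariances does not increase $\P(X\geq a)$, for any $a\in\R^S$. In particular, $R_{\Maj}\leq k\log2$.

\section{Main results}\label{sec:main}

The first result needs no assumption on the degrees or on the noise.

\begin{thm}\label{thm:cap}
For every source,
$$
\tfrac12\capa\leq R\leq R_{\Maj}\leq\capa\,\big(1+\sqrt{\log(k/\capa)}\big)^2 .
$$
\end{thm}

The upper bound comes from shifting the Gaussian vector.

\begin{lem}\label{lem:shift}
For all $\lambda\geq0$ and $s>0$,
$$
R_{\Maj}\leq\frac{1+s}2K[\lambda]+\Big(1+\frac1s\Big)\sum_ve^{-(K\lambda)_v^2/2}.
$$
\end{lem}

\begin{proof}
Let $g=K\lambda\geq0$. For $x\geq0$ we have $1-\Phi(x)\leq\frac12e^{-x^2/2}$, and so $-\log\Phi(x)\leq e^{-x^2/2}$. By Slepian's inequality,
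$$
\P(X+g\geq0)\geq\prod_v\Phi(g_v)\geq\exp\Big(-\sum_ve^{-g_v^2/2}\Big).
$$
The Gaussian change of measure and H\"older's inequality give
$$
\P(X+g\geq0)=\E\big[1_{X\geq0}\,e^{\langle\lambda,X\rangle-K[\lambda]/2}\big]\leq\P(X\geq0)^{s/(1+s)}e^{sK[\lambda]/2}.
$$
Compare the two estimates.
\end{proof}

For the lower bounds, fix $n$ and a protocol $(f_v)$ with success probability $e^{-J}>0$. Let $\Q$ be $\P$ conditioned on success, so that $D(\Q\|\P)=J$. Let $q_i$ be the conditional law of $Y_i$ given $Y_1,\dots,Y_{i-1}$ under $\Q$. The chain rule gives
\begin{equation}\label{eq:chain}
\E_\Q\sum_{i=1}^nD(q_i\|\nu)=J.
\end{equation}
We measure how much the conditioning biases the string of player $v$ by
$$
h_v=\Big(\E_\Q\sum_{i=1}^na_{i,v}^2\Big)^{1/2},\qquad a_{i,v}=\E_{q_i}\sigma_v .
$$
The vector $h$ plays the role of the Gaussian shift.

\begin{lem}\label{lem:bias}
We have $h_v\geq1$ for all $v$, and $\langle\lambda,h\rangle\leq\sqrt{2JK[\lambda]}$ for all $\lambda\geq0$.
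\end{lem}

\begin{proof}
Under $\Q$, the string $Y^v$ lies in a set of $\mu$-measure $1/2$, so its law has relative entropy at least $\log2$ with respect to $\mu$. By the chain rule and convexity, this relative entropy is at most $\E_\Q\sum_i\kl(a_{i,v}\|0)\leq h_v^2\log2$. Hence $h_v\geq1$.

Let $t\geq0$ and $\theta>0$. Apply \eqref{eq:dv} to $F=\theta\sum_vt_v\,\mathrm{sgn}(a_{i,v})\sigma_v$, use \eqref{eq:newman}, and optimize over $\theta$. This gives
$$
\sum_vt_v|a_{i,v}|\leq\sqrt{2D(q_i\|\nu)K[t]}.
$$
Take $t=t_i$, where $t_{i,v}=\lambda_v|a_{i,v}|/h_v$. Sum over $i$ and take expectations. The left side becomes $\langle\lambda,h\rangle$. By Cauchy--Schwarz and \eqref{eq:chain}, the right side is at most $(2J\,\E_\Q\sum_iK[t_i])^{1/2}$. Cauchy--Schwarz also gives $\E_\Q\sum_it_{i,u}t_{i,v}\leq\lambda_u\lambda_v$. Since $K$ has nonnegative entries, $\E_\Q\sum_iK[t_i]\leq K[\lambda]$.
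\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap}]
Lemma \ref{lem:bias} with $\lambda=w_*$ gives $1\leq2J/\capa$, which is the lower bound. For the upper bound, put $\Lambda=\log(k/\capa)$ and $\lambda=\sqrt{2\Lambda}\,\capa\cdot w_*$. Then $K[\lambda]/2=\Lambda\capa$, and $(K\lambda)_v\geq\sqrt{2\Lambda}$ for all $v$. Lemma \ref{lem:shift} gives $R_{\Maj}\leq\capa\,((1+s)\Lambda+1+1/s)$. Take the infimum over $s$.
\end{proof}

\begin{rmk}
Independent players have $R=\capa\cdot\log2$, while Theorem \ref{thm:tree} gives sources for which the upper bound on $R$ is asymptotically attained with $k/\capa\to\infty$. So $k$ and $\capa$ alone cannot give bounds better than these by more than a constant factor in both examples.
\end{rmk}

For $m$-bounded sources, the energy gives the right order.

\begin{thm}\label{thm:energy}
For every $m$-bounded source,
$$
\frac{(1-m)^3}{19}\,\En\leq R\leq R_{\Maj}\leq2\En .
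$$
In particular, $R_{\Maj}\leq38(1-m)^{-3}R$.
\end{thm}

The idea is that a player whose bias $h_v$ is small keeps a substantial chance of failing, whatever the function $f_v$ may be. For an $m$-bounded source, set $c_{i,v}=\E_{q_i}M_v$ and
$$
r_v=\Big(\E_\Q\sum_i(a_{i,v}-c_{i,v})^2\Big)^{1/2},\qquad
\delta_v=\E_\Q\,\P\big(f_v(Y^v)=0\mid Y^1,\dots,Y^{v-1}\big).
$$

\begin{lem}\label{lem:budget}
We have $\sum_vr_v^2\leq2J$ and $\sum_v\delta_v\leq J$.
\end{lem}

\begin{proof}
Let $M_{i,v}=\E_{q_i}[\sigma_v\mid\sigma_1,\dots,\sigma_{v-1}]$. By Jensen's inequality and \eqref{eq:kl},
$$
(a_{i,v}-c_{i,v})^2\leq\E_{q_i}(M_{i,v}-M_v)^2\leq2\,\E_{q_i}\kl(M_{i,v}\|M_v).
$$
The sum of the right side over $v$ is $2D(q_i\|\nu)$. Now use \eqref{eq:chain}.

For the second bound, expand $J=D(\Q\|\P)$ by the chain rule along $Y^1,\dots,Y^k$. The conditional law of $Y^v$ under $\Q$ is supported on $\{f_v=1\}$. So the $v$-th term is at least $\E_\Q[-\log\P(f_v(Y^v)=1\mid Y^1,\dots,Y^{v-1})]$, which is at least $\delta_v$.
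\end{proof}

The next lemma is the main step. Only the predictable part of a bias helps a random string to avoid a set of measure one half.

\begin{lem}\label{lem:recenter}
Let $\xi_1,\dots,\xi_n$ be adapted to a filtration $(\mathcal F_i)_{i=0}^n$, with $|\xi_i|\leq m<1$. Put $c_i=\E[\xi_i\mid\mathcal F_{i-1}]$ and $C=\E\sum_ic_i^2$. Given $\mathcal F_n$, let $W_1,\dots,W_n$ be independent signs with means $\xi_i$, and let $\pi$ be the unconditional law of $W$. If $\mu(A)=1/2$ and $m<\theta<1$, then
\begin{align}
\pi(A)&\geq\frac14\exp\Big(-\frac C{(1-m)^3}\Big),\label{eq:crude}\\
\pi(A)&\geq2^{-1/(1-\theta^2)}\exp\Big(-\frac C{2\theta^2(1-m/\theta)^3}\Big).\label{eq:fine}
\end{align}
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:reverse}
D(\mu\|\pi)\leq\frac C{2(1-m)^3}.
\end{equation}
Put $z_i=(\xi_i-c_i)/(1+|c_i|)$ and $u=2m/(1+m)$. Since $|c_i|\leq m$, we have
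$$
|z_i|\leq u,\qquad|\xi_i|\leq u,\qquad|z_i-\xi_i|\leq(1+m)|c_i|.
$$
Given $\mathcal F_n$, let $Z_1,\dots,Z_n$ be independent signs with means $z_i$. The $z_i$ are martingale differences, so $\E\prod_{i\in I}Z_i=\E\prod_{i\in I}z_i=0$ for every nonempty $I$. Thus $Z$ has law $\mu$. Convexity and \eqref{eq:kl} give
$$
D(\mu\|\pi)\leq\E\sum_i\kl(z_i\|\xi_i)\leq\frac{(1+m)^2}{2(1-u^2)}\,C=\frac{(1+m)^4}{2(1-m)(1+3m)}\,C.
$$
As $(1+m)^2\leq1+3m$ and $1+m\leq1/(1-m)$, this proves \eqref{eq:reverse}.

Data processing through $1_A$ gives $D(\mu\|\pi)\geq\frac12\log\frac1{4\pi(A)}$, and \eqref{eq:crude} follows.

For \eqref{eq:fine}, let $\pi'$ be the law constructed in the same way from $\xi_i/\theta$. Then $\pi(A)=\E_{\pi'}U_\theta1_A$. By \eqref{eq:dv},
$$
\log\pi(A)\geq\E_\mu\log U_\theta1_A-D(\mu\|\pi').
$$
Bound the first term by \eqref{eq:borell} with $s=0$, and the second by \eqref{eq:reverse} with $C/\theta^2$ and $m/\theta$ in place of $C$ and $m$.
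\end{proof}

Under $\P$, given $Y^1,\dots,Y^{v-1}$, the bits of $Y^v$ are independent with means $M_v(Y_i)$. We may therefore apply Lemma \ref{lem:recenter} under $\Q$, with $\mathcal F_i$ generated by $Y_1,\dots,Y_i$, with $\xi_i=M_v(Y_i)$, and with $A=\{f_v=0\}$. Then $c_i=c_{i,v}$, and so
\begin{equation}\label{eq:apply}
\pi(A)=\delta_v,\qquad C\leq(h_v+r_v)^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
The upper bound is Lemma \ref{lem:shift} with $s=1$. For the lower bound, put $\Gamma=(1-m)^{-3}$. By \eqref{eq:crude} and \eqref{eq:apply},
$$
\delta_v\geq\tfrac14\exp(-2\Gamma h_v^2-2\Gamma r_v^2).
$$
By Lemma \ref{lem:budget}, at most $4\Gamma J$ players have $2\Gamma r_v^2>1$. Every other player has $e^{-2\Gamma h_v^2}\leq4e\,\delta_v$. Hence
$$
\sum_ve^{-2\Gamma h_v^2}\leq(4\Gamma+4e)J.
$$
Let $\lambda$ maximize $2\langle\lambda,h\rangle-K[\lambda]$ over $\lambda\geq0$. The first-order conditions are $K\lambda\geq h$ and $K[\lambda]=\langle\lambda,h\rangle$. Lemma \ref{lem:bias} then gives $K[\lambda]\leq2J$. Testing the definition of $\En$ with $2\sqrt\Gamma\lambda$, we get
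$$
\En\leq4\Gamma J+(4\Gamma+4e)J\leq19\Gamma J.\qedhere
$$
\end{proof}

\begin{rmk}
The comparison cannot be strengthened to $R_{\Maj}\sim R$ for all large networks. On $k/2$ disjoint edges of correlation $\rho\in(0,1)$, dictators succeed with probability $((1+\rho)/4)^{k/2}$, while majority gives the smaller value $((1+\frac2\pi\arcsin\rho)/4)^{k/2}$.
\end{rmk}

The following two bounds will give exact constants, once we pass to a sparse subset of the players.

\begin{thm}\label{thm:sharp}
Fix $m,\eta\in(0,1)$ and $B\geq1$. There is $y_0$ such that every $m$-bounded source has the following properties.

(a) Let $w$ be a probability vector with $\max_vw_v\leq B/k$, and put $\kappa=1/K[w]$. If $k/\kappa\geq y_0$, then
$$
R\geq(1-\eta)(1-m)^3\,\kappa\log(k/\kappa).
$$

(b) If $k\geq y_0$, then $R\geq(1-\eta)(m^{-2}-1)\log k$.
\end{thm}

\begin{proof}
(a) Put $x=J/\kappa$ and $y=k/\kappa$. Lemmas \ref{lem:bias} and \ref{lem:budget} give
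$$
\langle w,h\rangle\leq\sqrt{2x},\qquad\langle w,r\rangle\leq\Big(\sum_vw_vr_v^2\Big)^{1/2}\leq\sqrt{2Bx/y}.
$$
Fix $\tau>0$ and $\theta\in(m,1)$. By Markov's inequality, the players with
$$
h_v+r_v\leq(1+\tau)\big(1+\sqrt{B/y}\big)\sqrt{2x}
$$
have $w$-measure at least $\tau/(1+\tau)$. So there are at least $\tau k/((1+\tau)B)$ of them. Sum \eqref{eq:fine} over these players, using \eqref{eq:apply} and $\sum_v\delta_v\leq J$. We obtain
$$
\frac xy=\frac Jk\geq c\,e^{-\omega x},\qquad\omega=\frac{(1+\tau)^2(1+\sqrt{B/y})^2}{\theta^2(1-m/\theta)^3},
$$
where $c>0$ depends only on $\tau,\theta,B$. Since $x\leq e^{\tau x}/\tau$, it follows that $x\geq\log(c\tau y)/(\omega+\tau)$. Choose $\tau$ small and $\theta$ close to $1$, and then $y_0$ large.

(b) Fix $0<s<m^{-2}-1$, and let $p=1-(1+s)m^2$. Draw $Y$ from $\Q$, then draw independent signs with means $M_v(Y_i)/m$, and let $\pi'$ be their law. The same procedure starting from $\P$ produces $\mu$, because the $M_v(Y_i)$ are then independent with mean zero. As $\Q\leq e^J\P$, we have $\pi'\leq e^J\mu$. Put $g=U_m1_{\{f_v=0\}}$. By Jensen's inequality and \eqref{eq:borell},
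$$
\delta_v=\E_{\pi'}g\geq(\E_{\pi'}g^{-s})^{-1/s}\geq e^{-J/s}\|g\|_{-s}\geq2^{-1/p}e^{-J/s}.
$$
Summing over $v$ gives $Je^{J/s}\geq2^{-1/p}k$. Hence $J\geq(s-o(1))\log k$, uniformly over sources and protocols. Take $s$ close to $m^{-2}-1$.
\end{proof}

\section{Two models}\label{sec:models}

In this section, the noise and the branching number or dimension are fixed. Constants in $\asymp$ and $O(\cdot)$ may depend on them.

\subsection{Regular trees}

Consider the complete $b$-ary tree of height $L$, where $b\geq2$. Every edge has correlation $\rho\in(0,1)$, and the players are the $k=b^L$ leaves. Heights are counted from the leaves.

\begin{thm}\label{thm:tree}
Let $L\to\infty$. If $b\rho^2<1$, then $R\asymp b^L$. Otherwise,
$$
R\sim R_{\Maj}\sim
\begin{cases}
\dfrac b{b-1}\cdot\dfrac{b^L\log L}L,&b\rho^2=1,\\[3mm]
\dfrac{(b\rho^2-1)\log(b\rho^2)}{(b-1)\rho^2}\cdot L\rho^{-2L},&b\rho^2>1.
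\end{cases}
$$
\end{thm}

\begin{proof}
Each leaf has $(b-1)b^{j-1}$ leaves at distance $2j$. So every row of $K$ sums to
$$
\chi=1+\frac{b-1}b\sum_{j=1}^L(b\rho^2)^j.
$$
The uniform vector is therefore optimal in Definition \ref{defn:cap}, and $\capa=k/\chi$. If $b\rho^2<1$, then $\chi$ is bounded, and $k/(2\chi)\leq R\leq k\log2$.

Suppose that $b\rho^2\geq1$. Then $\chi\to\infty$, and Theorem \ref{thm:cap} gives $R_{\Maj}\leq(1+o(1))(k/\chi)\log\chi$. For the converse, fix $\ell\geq1$ and keep one leaf below each vertex of height $\ell$. A kept leaf depends on the others only through its ancestor of height $\ell$, so these $k'=b^{L-\ell}$ players form a $\rho^\ell$-bounded source. Its row sums are
$$
\chi'=1+\frac{b-1}b\sum_{j=\ell+1}^Lb^{j-\ell}\rho^{2j}\sim b^{-\ell}\chi.
$$
Theorem \ref{thm:sharp}(a) with uniform $w$ has $\kappa=k'/\chi'\sim k/\chi$. It gives
$$
R\geq\big((1-\rho^\ell)^3-o(1)\big)(k/\chi)\log\chi.
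$$
Letting $\ell\to\infty$, we get $R\sim R_{\Maj}\sim(k/\chi)\log\chi$. Finally, $\chi\sim(b-1)L/b$ if $b\rho^2=1$, and $\chi\sim(b-1)\rho^2(b\rho^2)^L/(b\rho^2-1)$ if $b\rho^2>1$.
\end{proof}

Above the threshold, we can also say how much is lost by using short strings.

\begin{thm}\label{thm:finite}
Let $b\rho^2>1$, and put $\gamma=\log b/\log(\rho^{-2})>1$. Uniformly in $n\geq2$ and $L\geq1$,
$$
R_n\asymp L\rho^{-2L}+b^L\,\frac{(\log n)^\gamma}{n^{\gamma-1}} .
$$
This order is attained when all players take the majority of the same subset of the coordinates.
\end{thm}

\begin{proof}
Write $R(j)$ for the value of $R$ at height $j$, and put $\psi(j)=j(b\rho^2)^{-j}$. By Theorem \ref{thm:tree} and the bound $R\geq\log2$, there is $c>0$ with $R(j)\geq cj\rho^{-2j}=cb^j\psi(j)$ for all $j\geq1$. Let $j$ be the least positive integer with $cj\rho^{-2j}\geq2n\log2$. Then
$$
j\rho^{-2j}\asymp n,\qquad j\asymp\log n,\qquad\psi(j)\asymp nb^{-j}\asymp n^{1-\gamma}(\log n)^\gamma.
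$$
Since $\psi$ is eventually decreasing, the claim is equivalent to $R_n\asymp b^L\psi(\min\{j,L\})$.

If $j>L$, the lower bound follows from $R_n\geq R(L)$. If $j\leq L$, condition on the strings at height $j$. The $b^{L-j}$ subtrees below them become independent. Each possible string at the root of a subtree has probability $2^{-n}$, so the subtree succeeds with conditional probability at most $2^ne^{-R(j)}\leq2^{-n}$. Thus $R_n\geq nb^{L-j}\log2\asymp b^L\psi(j)$.

For the upper bound, let $n_i$ be the least odd integer that is at least $2i\rho^{-2i}\log(2b)$. Suppose that $1\leq i\leq L$ and $n_i\leq n$, and let all players take the majority of the first $n_i$ bits. There are at most $2b^{L-i}$ vertices of height at least $i$. With probability at least $2^{-2n_ib^{L-i}}$, all of them see only ones in these coordinates. Given this, Hoeffding's inequality shows that a leaf outputs $0$ with probability at most $\exp(-n_i\rho^{2i}/2)\leq(2b)^{-i}$. So the subtrees of height $i$ succeed independently, each with probability at least $1/2$. The exponent is at most
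$$
(2n_i+1)b^{L-i}\log2\asymp b^L\psi(i).
$$
Take $i=\min\{j',L\}$, where $j'$ is the largest index with $n_{j'}\leq n$. Then $j'=j+O(1)$, which gives the claim. If there is no such index, then $n$ and $j$ are bounded, and a common dictator has exponent $O(b^L)$ as required.
\end{proof}

\begin{rmk}
Three bits already defeat the dictator on the binary tree at low noise. Dictators have exponent at least $\epsilon2^L$. For $\Maj_3$, require every vertex of height at least $4$ to see $(1,1,1)$. This has probability at least $2^{-3}(1-\epsilon)^{3\cdot2^{L-3}}$. Each of the $2^{L-4}$ subtrees below then fails with probability at most $16\cdot3(4\epsilon)^2$. So $\Maj_3$ has exponent at most $3\log2+(3\epsilon/8+O(\epsilon^2))2^L$, and it wins for every sufficiently small fixed $\epsilon$ once $L$ is large. Thus the low-noise optimality of dictators in \cite[Theorem 3.1]{LM} has no analogue that is uniform over trees of maximum degree three, even for $n=3$.
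\end{rmk}

\subsection{Lattices}

Give every edge of $\Z^d$, $d\geq2$, the correlation $\tanh\beta$, where $\beta>0$. Merge the boundary of a large box into a single vertex, and let the box grow. The laws \eqref{eq:model} converge to the Gibbs measure $\frac12(\nu^++\nu^-)$, the even mixture of the plus and minus states. The players occupy $S=\{1,\dots,L\}^d$, so $k=L^d$.

Let $m_*=\E_{\nu^+}\sigma_0<1$ be the spontaneous magnetization, and let $\beta_c=\inf\{\beta:m_*>0\}$. We use the following known facts.
\begin{itemize}
\item Let $m_\ell$ be the mean of $\sigma_0$ in the box $\{\|x\|_\infty<\ell\}$ with plus boundary condition. Under any boundary condition, this mean lies in $[-m_\ell,m_\ell]$. Moreover $m_\ell\downarrow m_*$, and $K(u,v)\geq m_*^2$ for all $u,v$ \cite[Chapter 3]{FV17}.
\item If $\beta<\beta_c$, then $\sum_xK(0,x)<\infty$ \cite{ABF87}.
\item If $d=2$, then $\tanh\beta_c=\sqrt2-1$, and $m_*=(1-\sinh^{-4}2\beta)^{1/8}$ for $\beta\geq\beta_c$ \cite{MW73}. At $\beta_c$ we have $K>0$ and $K(0,x)\sim C_0|x|^{-1/4}$ as $|x|\to\infty$, for a constant $C_0>0$ \cite{MW73,Pin12,CHI15}.
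\end{itemize}
Let $I$ be the minimum of $\iint|x-y|^{-1/4}\,d\zeta(x)\,d\zeta(y)$ over probability measures $\zeta$ on $[0,1]^2$.

\begin{thm}\label{thm:lattice}
Let $L\to\infty$.

(a) If $\beta<\beta_c$, then $R\asymp L^d$.

(b) If $\beta>\beta_c$, then $R\sim R_{\Maj}\sim(m_*^{-2}-1)\log k$.

(c) If $d=2$ and $\beta=\beta_c$, then $R\sim R_{\Maj}\sim\dfrac7{4C_0I}\,L^{1/4}\log L$.
\end{thm}

\begin{proof}
(a) The uniform vector shows that $\capa\geq k/\sum_xK(0,x)$. Use Theorem \ref{thm:cap} and $R\leq k\log2$.

For the other two parts, fix $\ell$ and let $S'=S\cap(\ell\Z)^d$. Then $|S'|\sim k/\ell^d$. Conditioning on all bits outside $\{\|x-v\|_\infty<\ell\}$ shows that the players $v\in S'$ form an $m_\ell$-bounded source.

(b) Theorem \ref{thm:sharp}(b), applied to $S'$, gives $R\geq(m_\ell^{-2}-1-o(1))\log k$. Let $\ell\to\infty$. Conversely, since $K\geq m_*^2$, Slepian's inequality compares $X$ with the vector $(m_*N+\sqrt{1-m_*^2}\,N_v)_{v\in S}$, where $N$ and the $N_v$ are independent standard normals. Thus
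$$
\P(X\geq0)\geq\P\Big(N\geq\sqrt{2(m_*^{-2}-1)\log k}\Big)\,\Phi\big(\sqrt{2\log k}\big)^k=k^{-(m_*^{-2}-1)+o(1)}.
$$

(c) Fix $T,\eta>0$. For large $L$ and all $u,v\in S$,
$$
K(u,v)\geq(1-\eta)C_0L^{-1/4}\min\{|u/L-v/L|^{-1/4},T\}.
$$
As $T\to\infty$, the minimum energy for the truncated kernel increases to $I$, by weak compactness and monotone convergence. Hence $\capa\leq(1+o(1))L^{1/4}/(C_0I)$.

Next choose a continuous probability density $\varphi$ on $[0,1]^2$ whose energy $I_\varphi$ is at most $(1+\eta)I$. To find one, shrink a minimizing measure slightly and mollify it. Mollifying does not increase the energy, which is convex and translation invariant. On $S'$, take $w_v$ proportional to $\varphi(v/L)$. For large $L$, we have $\max w_v\leq B/|S'|$ with $B=2\|\varphi\|_\infty$. Pairs with $|u-v|\leq\tau L$ contribute $O(B\tau^{7/4})+o(1)$ to $L^{1/4}K[w]$, and the other pairs form a Riemann sum. Letting $\tau\to0$ gives
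$$
\kappa=1/K[w]\sim L^{1/4}/(C_0I_\varphi),\qquad\log(|S'|/\kappa)\sim\tfrac74\log L.
$$
Since $\capa\geq\kappa$ and $\eta$ is arbitrary, $\capa\sim L^{1/4}/(C_0I)$. Theorem \ref{thm:cap} now gives the upper bound on $R_{\Maj}$. Theorem \ref{thm:sharp}(a), applied to $S'$, gives
$$
R\geq\big((1-m_\ell)^3-o(1)\big)\frac7{4C_0I_\varphi}L^{1/4}\log L.
$$
Let $\eta\to0$ and $\ell\to\infty$, and recall that $m_\ell\to m_*=0$.
\end{proof}

\begin{rmk}
Below the critical temperature, the lattice has the same asymptotic exponent as a star whose edge correlation is $m_*$. In the plane, the optimal agreement probability is $k^{-\alpha+o(1)}$ with $\alpha=(1-\sinh^{-4}2\beta)^{-1/4}-1$.
\end{rmk}

\section{Discussion}\label{sec:discussion}

Our results concern exponents, and they do not identify exact maximizers. Three questions remain. First, is $R_{\Maj}\leq CR$ for all sources, with an absolute constant $C$? Theorem \ref{thm:cap} gives this up to a logarithmic factor, and Theorem \ref{thm:energy} gives a constant depending on $m$. Second, when $b\rho^2<1$ or $\beta<\beta_c$, we know $R$ only up to a constant factor. It would be interesting to find the leading constant, and the range of noise in which dictators are exactly optimal. Third, Theorem \ref{thm:finite} suggests that on critical lattices the dependence of $R_n$ on $n$ is also governed by a critical exponent.

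\end{document}
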